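# An integral test for the split feasibility iteration with uniformly Lipschitzian total quasi-asymptotically nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast the gauge $\zeta$ of a total quasi-asymptotically nonexpansive mapping may grow before the split feasibility algorithm of Wang et al. [Fixed Point Theory Appl. 2012:151] ceases to converge. We consider consistent problems in real Hilbert spaces, with mappings that are demi-closed at origin and uniformly Lipschitzian with unrestricted constant. The error sequences satisfy $\sum\mu_n<\infty$ and $\nu_n=O(\omega_n)$, where $\{\omega_n\}$ is positive, nonincreasing and summable. We prove that, with the usual step sizes, the algorithm converges weakly for all such data if and only if
$$\limsup_{n\to\infty}\ \Big(\sum_{k\ge n}\omega_k\Big)^{-1}\int_{\Lambda^n}^\infty\frac{t\,dt}{\zeta(t)}=\infty\qquad\text{for every }\Lambda>1 .$$
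This test replaces the customary quadratic bound on $\zeta$. For the same data, a restarted version of the algorithm converges weakly whatever the gauge.

## 1 Introduction

In what follows, $H_1$ and $H_2$ are real Hilbert spaces, $F(G)$ is the set of fixed points of a mapping $G$, and $t_+=\max\{t,0\}$.

The split feasibility problem goes back to Censor and Elfving [1]. Its fixed point form was studied by Censor and Segal [2] and by Moudafi [3]. Given a bounded linear operator $A:H_1\to H_2$ and mappings $S:H_1\to H_1$, $T:H_2\to H_2$, one seeks a point of
$$\Gamma=\{x\in F(S):Ax\in F(T)\}.\tag{1.1}$$
Wang et al. [4] treated mappings for which
$$\|G^nx-p\|^2\le\|x-p\|^2+\nu_n\zeta(\|x-p\|)+\mu_n\tag{1.2}$$
for all $x$, all $p\in F(G)$ and all $n\ge1$. Their algorithm uses powers of the mappings, as in Schu [5]:
$$u_n=x_n+\gamma A^*(T^n-I)Ax_n,\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nS^nu_n .\tag{1.3}$$

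Although (1.2) allows $\zeta$ to grow arbitrarily fast, the convergence theorem of [4] assumes
$$\zeta(t)\le\zeta(M)+M^*t^2\qquad(t\ge0)\tag{1.4}$$
for some constants $M,M^*>0$. Under (1.4), a change of $\nu_n$ and $\mu_n$ reduces (1.2) to the case $\zeta(t)=t^2$, so the freedom to choose $\zeta$ is never used. Bounds of this kind have accompanied total asymptotically nonexpansive mappings since their introduction by Alber, Chidume and Zegeye [6]; see also [7]. Condition (1.4) persists in later work on split problems, such as [8, Theorem 2.51]. We know of no earlier study of its necessity.

Our aim is to answer the question: *for which $\zeta$ does (1.3) converge?* We keep the other hypotheses of [4, Theorem 3.1], which are listed in Section 3. Theorem 3.1 gives an exact answer for each nonincreasing summable rate of decay of $\nu_n$, when the Lipschitz constant and the dimension are unrestricted. For example, if $\nu_n=O(n^{-\sigma})$ with $\sigma>1$ and $\zeta(t)=t^2\ln^\beta(e+t)$ with $\beta\ge0$, then convergence is guaranteed precisely when $\beta<\sigma$.

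## 2 Preliminaries

This section fixes the terminology and collects the tools for Section 3. A *gauge* is a continuous strictly increasing function $\zeta:[0,\infty)\to[0,\infty)$ with $\zeta(0)=0$.

**Definition 2.1** A self-mapping $G$ of a real Hilbert space is called

1. *$(\{\nu_n\},\{\mu_n\},\zeta)$-total quasi-asymptotically nonexpansive* if $F(G)\ne\emptyset$ and (1.2) holds, where $\zeta$ is a gauge and $\nu_n,\mu_n\ge0$ tend to $0$;
2. *uniformly $L$-Lipschitzian* if every power $G^n$, $n\ge1$, is $L$-Lipschitzian;
3. *demi-closed at origin* if the weak limit of every weakly convergent sequence $\{z_n\}$ with $\|z_n-Gz_n\|\to0$ lies in $F(G)$;
4. *semi-compact* if every bounded sequence with $\|z_n-Gz_n\|\to0$ has a strongly convergent subsequence.

The growth of $\zeta$ matters only because $p$ in (1.2) is restricted to $F(G)$. This is shown by the subdivision argument of Corson and Klee [9].

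**Proposition 2.2** *Suppose that, for all $x,y$ and $n\ge1$,*
$$\|G^nx-G^ny\|^2\le\|x-y\|^2+\nu_n\zeta(\|x-y\|)+\mu_n .\tag{2.1}$$
*Then $\|G^nx-G^ny\|^2\le(1+\varepsilon_n)\|x-y\|^2+\varepsilon_n$, where $\varepsilon_n=\nu_n\zeta(2)+\mu_n$.*

*Proof* This is clear if $\|x-y\|\le1$. Otherwise, cut the segment $[x,y]$ into equal pieces of length $l\in[1,2]$. The images of the endpoints of each piece are at distance at most $\sqrt{l^2+\varepsilon_n}\le l\sqrt{1+\varepsilon_n}$. Now add these distances. ∎

**Definition 2.3** A *rate* is a summable sequence $\{\omega_n\}$ of positive numbers. Put
$$\tau_n=\sum_{k\ge n}\omega_k,\qquad \Omega(r)=\int_r^\infty\frac{t\,dt}{\zeta(t)}\in(0,\infty]\quad(r>0).$$
The pair $(\{\omega_n\},\zeta)$ is *admissible* if, for every $\Lambda>1$,
$$\limsup_{n\to\infty}\frac{\Omega(\Lambda^n)}{\tau_n}=\infty.\tag{2.2}$$

The first lemma is a discrete form of Bihari's inequality [10].

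**Lemma 2.4** *Let $d_n,a_n,b_n\ge0$ satisfy $d_{n+1}^2\le d_n^2+a_n\zeta(d_n)+b_n$ for $n\ge m$. If $0<R<R'$ and*
$$d_m^2+\sum_{k\ge m}b_k\le R^2,\qquad \sum_{k\ge m}a_k\le2\int_R^{R'}\frac{t\,dt}{\zeta(t)},$$
*then $d_n\le R'$ for all $n\ge m$.*

*Proof* Define $q_m=R$ and $q_{n+1}=(q_n^2+a_n\zeta(q_n))^{1/2}$. By induction, $d_n^2+\sum_{k\ge n}b_k\le q_n^2$. Since $\zeta$ increases, $2\int_{q_n}^{q_{n+1}}t\,dt/\zeta(t)\le a_n$. Summation gives $q_n\le R'$. ∎

The next lemma supplies the radii along which an orbit will escape.

**Lemma 2.5** *Let $\{\omega_n\}$ be a nonincreasing rate, and suppose that $(\{\omega_n\},\zeta)$ is not admissible. Then there are $K\ge1$ and a strictly increasing sequence of positive numbers $r_n\to\infty$ whose increments $D_n=r_{n+1}-r_n$ satisfy*
$$D_n\le Kr_n,\qquad D_{n+1}\le KD_n,\qquad r_nD_n\le K\omega_n\zeta(r_n/2).\tag{2.3}$$

*Proof* By assumption $\Omega$ is finite, and there are $\Lambda>1$ and $C>0$ with $\Omega(1)\le C\tau_1$ and $\Omega(\Lambda^n)\le C\tau_n$ for all $n$.

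Interpolate $\{\tau_n\}$ linearly to obtain a decreasing homeomorphism $\tau:[1,\infty)\to(0,\tau_1]$. It is $\omega_n$-Lipschitzian on $[n,\infty)$. Define $h:[1,\infty)\to[1,\infty)$ by $C\tau(h(s))=\Omega(s)$. Then $h$ is continuous and increasing, and $h(\Lambda^n)\ge n$. Hence $h(s)\ge\log_\Lambda s-1$.

Define $s_n>1$ by
$$h(s_n)+\log_\Lambda s_n=h(1)+2n ,$$
and put $B=\Lambda^2$, $\delta_n=s_{n+1}-s_n$. The sequence $\{s_n\}$ increases strictly to infinity, and
$$s_{n+1}\le Bs_n,\qquad h(s_{n+1})-h(s_n)\le2,\qquad h(s_n)\ge n .$$
The last inequality follows from $2h(s_n)+1\ge h(1)+2n$. Consequently,
$$\frac{s_n\delta_n}{\zeta(s_{n+1})}\le\Omega(s_n)-\Omega(s_{n+1})\le2C\omega_n.\tag{2.4}$$

We now smooth this sequence. Let $q=1/(2B)$ and
$$r_n=4B\sum_{i\ge0}q^is_{n+i}.$$
Then $4Bs_n\le r_n\le8Bs_n$, $r_{n+1}\le Br_n$ and $D_n=4B\sum_{i\ge0}q^i\delta_{n+i}\ge qD_{n+1}$. This gives the first two inequalities in (2.3).

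For the third, fix $n$ and let $j\ge1$ be the least integer with $s_{n+j}\ge2s_n$. Then $s_{n+j}\le2Bs_n$, so (2.4) gives
$$\delta_{n+i}\le\Delta:=\frac{2C\omega_n\zeta(2Bs_n)}{s_n}\qquad(0\le i<j).$$
In particular, $s_n\le s_{n+j}-s_n\le j\Delta$. Since $jq^j\le q$, we obtain
$$\sum_{i\ge0}q^i\delta_{n+i}\le2\Delta+2q^js_{n+j+1}\le2\Delta+4B^2jq^j\Delta\le4B\Delta .$$
Therefore $r_nD_n\le256B^3C\omega_n\zeta(2Bs_n)$, and $2Bs_n\le r_n/2$. ∎

**Lemma 2.6** *Let $E$ be an infinite-dimensional Hilbert space. There is a Lipschitzian mapping $P:[0,\infty)\times E\to E$ such that $\|P(t,v)\|=t$ for all $(t,v)$, and $P(t,v)=v$ whenever $\|v\|=t$.*

*Proof* By the theorem of Benyamini and Sternfeld [11], there is a Lipschitzian retraction $\Pi$ of the closed unit ball of $E$ onto the unit sphere. Let $k$ be its Lipschitz constant. On the closed convex cone $\{(t,v):\|v\|\le t\}$, put $P(t,v)=t\,\Pi(v/t)$ and $P(0,0)=0$. For two points of the cone with $0<t\le t'$,
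$$\|P(t,v)-P(t',v')\|\le t'-t+k\Big\|v-\frac t{t'}v'\Big\|\le(1+k)(t'-t)+k\|v-v'\|.$$
The resulting bound also holds for $t=0$. For a general pair $(t,v)$, first replace $v$ by its projection onto the ball of radius $t$ about $0$. This projection is $1$-Lipschitzian in each of $t$ and $v$. ∎

## 3 Split feasibility problem

We work under the following conditions. They are the hypotheses of [4, Theorem 3.1] with (1.4) deleted.

1. $A:H_1\to H_2$ is bounded and linear, $\gamma>0$ and $\gamma\|A\|^2<1$.
2. $\alpha_n\in[0,1]$ and $0<\liminf\alpha_n\le\limsup\alpha_n<1$.
3. $S$ and $T$ are $(\{\nu_n\},\{\mu_n\},\zeta)$-total quasi-asymptotically nonexpansive, uniformly $L$-Lipschitzian for some $L\ge1$, and demi-closed at origin. Moreover, $\sum(\nu_n+\mu_n)<\infty$ and $\Gamma\neq\emptyset$.

**Theorem 3.1** *Let $\zeta$ be a gauge and $\{\omega_n\}$ a rate.*

*(I) Suppose that $(\{\omega_n\},\zeta)$ is admissible, conditions 1–3 hold and $\nu_n=O(\omega_n)$. Then, for every $x_1$, the sequences $\{x_n\}$ and $\{u_n\}$ in (1.3) converge weakly to the same point of $\Gamma$. They converge strongly if $S$ is semi-compact. For a given $L$, it suffices that (2.2) hold for one $\Lambda>L^2$.*

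*(II) Suppose that $\{\omega_n\}$ is nonincreasing and $(\{\omega_n\},\zeta)$ is not admissible. Let $H_1$ be infinite-dimensional, and let $A$, $\gamma$ and $\{\alpha_n\}\subset(0,1)$ satisfy conditions 1 and 2. Then there is a semi-compact mapping $S$ such that $S$ and $T=I$ satisfy condition 3 for some $L$, with $\nu_n=O(\omega_n)$, $\mu_n=0$ and $\Gamma=\{0\}$, and such that $\|x_n\|\to\infty$ for some $x_1$.*

*The proof of conclusion (I)* Steps (1)–(3) use only conditions 1–3. They apply to any sequence that obeys (1.3) from some index $m$ on.

(1) We begin with estimates for one step. Fix $p\in\Gamma$. Expanding the squares gives
$$\begin{aligned}\|u_n-p\|^2&\le\|x_n-p\|^2+\gamma\big(\|T^nAx_n-Ap\|^2-\|Ax_n-Ap\|^2\big)-\eta_n,\\ \|x_{n+1}-p\|^2&=\|u_n-p\|^2+\alpha_n\big(\|S^nu_n-p\|^2-\|u_n-p\|^2\big)-\eta_n',\end{aligned}$$
where
$$\eta_n=\gamma(1-\gamma\|A\|^2)\|T^nAx_n-Ax_n\|^2,\qquad \eta_n'=\alpha_n(1-\alpha_n)\|S^nu_n-u_n\|^2 .$$
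The Lipschitz condition and $\gamma\|A\|^2<1$ yield
$$\|u_n-p\|\le L\|x_n-p\|,\qquad\|x_{n+1}-p\|\le L^2\|x_n-p\|.\tag{3.1}$$
Put $\ell=\max\{L,\|A\|\}$. By (1.2) and (3.1),
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+(1+\gamma)\big(\nu_n\zeta(\ell\|x_n-p\|)+\mu_n\big)-\eta_n-\eta_n'.\tag{3.2}$$

(2) Next we give a criterion for boundedness. Put $K_0=\ell^2(1+\gamma)$, and suppose that $0<R<R'$ satisfy
$$\ell^2\|x_m-p\|^2+K_0\sum_{k\ge1}\mu_k\le R^2,\qquad K_0\sum_{k\ge m}\nu_k\le2\int_R^{R'}\frac{t\,dt}{\zeta(t)}.\tag{3.3}$$
Then $\|x_n-p\|\le R'$ for all $n\ge m$, by Lemma 2.4 with $d_n=\ell\|x_n-p\|$.

(3) We show that a bounded sequence has the asserted convergence properties. This step follows [4, 5].

If $\{x_n\}$ is bounded, the positive error terms in (3.2) are summable. Hence $\lim\|x_n-p\|$ exists for each $p\in\Gamma$, and $\eta_n,\eta_n'\to0$. It follows that $T^nAx_n-Ax_n$, $S^nu_n-u_n$, $u_n-x_n$ and $x_{n+1}-x_n$ all tend to $0$.

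For a uniformly $L$-Lipschitzian mapping $G$ and any sequence $\{z_n\}$,
$$\|z_n-Gz_n\|\le\|z_n-G^nz_n\|+L\|z_{n-1}-G^{n-1}z_{n-1}\|+L(1+L)\|z_n-z_{n-1}\| .$$
Thus $u_n-Su_n\to0$ and $Ax_n-TAx_n\to0$. By demi-closedness, every weak cluster point of $\{x_n\}$ belongs to $\Gamma$.

If $p$ and $p'$ are two such points, then $\langle x_n,p-p'\rangle$ converges, because $\|x_n-p\|^2-\|x_n-p'\|^2$ does. Passing to the two subsequences gives $p=p'$. So $\{x_n\}$ and $\{u_n\}$ converge weakly to some $x^*\in\Gamma$. If $S$ is semi-compact, a subsequence of $\{u_n\}$ converges strongly, and therefore $\lim\|x_n-x^*\|=0$.

(4) It remains to prove boundedness. Let (2.2) hold for some $\Lambda>L^2$. By (3.1), the first inequality in (3.3) holds with $R=\Lambda^m$ for all large $m$. By (2.2) and $\nu_n=O(\omega_n)$, there are arbitrarily large $m$ with $K_0\sum_{k\ge m}\nu_k<2\Omega(\Lambda^m)$. For such an $m$, the second inequality in (3.3) holds with some finite $R'$. Steps (2) and (3) finish the proof. ∎

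*The proof of conclusion (II)* The mapping will contain one finite shift for each $n$, in the spirit of the example of Goebel and Kirk [12]. The $n$th shift pushes $x_n$ outward after exactly $n$ applications, and the next application undoes the push. Lemma 2.6, followed by a change of sign, removes unwanted fixed points.

Choose $a>0$ with $a\le\alpha_n\le1-a$ for all $n$, and take $r_n,D_n,K$ from Lemma 2.5. Write $H_1$ as an orthogonal sum $\mathbb R\oplus E_1\oplus E_2$, with $E_1$ and $E_2$ infinite-dimensional.

(1) We first construct the shifts. In $E_1$, choose an orthonormal family consisting of vectors $f_n$ $(n\ge1)$ and $g_{n,k}$ $(0<k<n)$. Put
$$g_{n,0}=f_n,\qquad g_{n,n}=\frac{D_{n+1}f_{n+1}-(1-\alpha_n)D_nf_n}{\alpha_nD_n}.\tag{3.4}$$
By (2.3), $a\le\|g_{n,k}\|\le(K+1)/a$ for $0\le k\le n$. Two vectors with different indices have a nonpositive inner product, except for the pairs $g_{n,n}$, $g_{n+1,0}$. The angle between the latter has tangent $(1-\alpha_n)D_n/D_{n+1}\ge a/K$.

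Let $X_{n,k}$ be the ray $[0,\infty)g_{n,k}$, and let $Y_{n,k}$ be the union of all the other rays. The preceding bounds show that $\inf_{n,k}\operatorname{dist}(g_{n,k},Y_{n,k})>0$. Hence the functions
$$\lambda_{n,k}(c)=\frac{\big(\operatorname{dist}(c,Y_{n,k})-\operatorname{dist}(c,X_{n,k})\big)_+}{\operatorname{dist}(g_{n,k},Y_{n,k})}\qquad(c\in E_1)$$
have a common Lipschitz constant. They satisfy $\lambda_{n,k}(sg_{n,k})=s$ for $s\ge0$. At most one of them is nonzero at any point $c$, since $\lambda_{n,k}(c)>0$ forces $X_{n,k}$ to be strictly nearer to $c$ than every other ray.

We shall use the following observation twice. If mappings have a common Lipschitz constant and at most one is nonzero at each point, then their sum is Lipschitzian with twice that constant. Indeed, at most two terms are involved in comparing two points. In particular, the function
$$\varphi(c)=\sum_{n\ge1}\frac{\lambda_{n,n}(c)}{\alpha_n}$$
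is Lipschitzian and nonnegative, and $\varphi(0)=0$.

(2) Next we define $S$ and compute its powers. For $t\ge0$, let
$$b_n(t)=D_n\Big(1-\frac{2|t-r_n|}{r_n}\Big)_+,\qquad w(t)=\tfrac12\min\Big\{t,\ \inf_n\big(D_n+|t-r_n|\big)\Big\},$$
and let $\varrho(t)=\sqrt{t^2+w(t)^2}$.

Each $b_n$ is $2K$-Lipschitzian. The function $w$ is $\frac12$-Lipschitzian, $w(r_n)\le D_n$, and $0<w(t)\le t/2$ for $t>0$, because $r_n\to\infty$. The function $\varrho$ is Lipschitzian, and $\varrho'=(t+ww')/\varrho\ge\frac12$ almost everywhere. So $\varrho$ has a Lipschitzian inverse on $[0,\infty)$.

Take $P$ from Lemma 2.6 for the space $E_2$. For $x=(\xi,c,v)\in H_1$ and $m\ge1$, put
$$\theta(x)=\min\big\{(\xi-\varphi(c))_+,\ \varrho^{-1}(\|x\|)\big\},\qquad V(x)=P\big(w(\theta(x)),v\big),$$
$$C_m(x)=\sum_{n\ge m}\ \sum_{k=0}^{n-m}\min\big\{\lambda_{n,k}(c),\,b_n(\theta(x))\big\}\,g_{n,k+m},$$
$$S_mx=\big(\theta(x)+\varphi(C_m(x)),\ C_m(x),\ (-1)^mV(x)\big).\tag{3.5}$$
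By the observation in step (1), the mappings $C_m$ have a common Lipschitz constant. Hence so do the mappings $S_m$.

Let $S=S_1$. We claim that $S^m=S_m$. Put $y=S_mx$ and $t=\theta(x)$. Since $\varphi\ge0$ and $\|V(x)\|=w(t)$, we have $\|y\|\ge\varrho(t)$. Therefore $\theta(y)=t$ and $V(y)=(-1)^mV(x)$.

The vector $C_m(x)$ is either $0$ or of the form $sg_{n,k+m}$ with $0<s\le b_n(t)$. In the first case, $C_1(y)=C_{m+1}(x)=0$. In the second, $C_1(y)$ and $C_{m+1}(x)$ both equal $sg_{n,k+m+1}$ if $k+m<n$, and both vanish if $k+m=n$. Thus $S_1S_m=S_{m+1}$. This proves the claim, and $S$ is uniformly Lipschitzian.

(3) We prove that $F(S)=\{0\}$ and that $S$ is semi-compact and demi-closed at origin. Clearly $S0=0$. It therefore suffices to show that every bounded sequence with $z_j-Sz_j\to0$ tends strongly to $0$.

By (3.5) and the Lipschitz condition,
$$2w(\theta(z_j))\le\|Sz_j-S^2z_j\|\to0 .$$
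The numbers $\theta(z_j)$ are bounded, and $w$ is continuous and positive on $(0,\infty)$. Hence $\theta(z_j)\to0$. Once $\theta(z_j)\le r_1/2$, all the numbers $b_n(\theta(z_j))$ vanish, so $\|Sz_j\|=\varrho(\theta(z_j))\to0$. Thus $z_j\to0$.

(4) We verify (1.2). Let $t=\theta(x)$, so that $t\le\varrho(t)\le\|x\|$. If $C_m(x)=0$, then $\|S^mx\|=\varrho(t)\le\|x\|$.

Otherwise $C_m(x)=sg_{n,k+m}$ with $n\ge m$, $0<s\le D_n$ and $r_n/2<t<3r_n/2$. Then $\varphi(C_m(x))\le D_n/a$, and
$$\|S^mx\|^2\le\varrho(t)^2+\frac{3r_nD_n}{a}+\frac{1+(K+1)^2}{a^2}D_n^2 .$$
By (2.3), there is a constant $K_1$, depending only on $a$ and $K$, such that
$$\|S^mx\|^2\le\|x\|^2+K_1\omega_n\zeta(r_n/2)\le\|x\|^2+K_1\omega_m\zeta(\|x\|).$$
So $S$ and $T=I$ satisfy condition 3, with $\nu_m=K_1\omega_m$ and $\mu_m=0$.

(5) Finally, we exhibit the divergent sequence. Since $T=I$, we have $u_n=x_n$. Start from $x_1=(r_1,D_1f_1,0)$, and suppose that $x_n=(r_n,D_nf_n,v_n)$ for some $v_n\in E_2$.

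Then $\varphi(D_nf_n)=0$ and $\|x_n\|^2\ge r_n^2+D_n^2\ge\varrho(r_n)^2$, so $\theta(x_n)=r_n$. Since $b_n(r_n)=D_n$, formula (3.5) gives
$$S^nx_n=\big(r_n+D_n/\alpha_n,\ D_ng_{n,n},\ (-1)^nV(x_n)\big).$$
By (3.4), $x_{n+1}=(r_{n+1},D_{n+1}f_{n+1},v_{n+1})$ for some $v_{n+1}\in E_2$. By induction, $\|x_n\|\ge r_n\to\infty$. ∎

If nothing beyond summability is known about $\{\nu_n\}$, the test reduces to a condition of Osgood type.

**Theorem 3.2** *Let $\zeta$ be a gauge. The sequence (1.3) converges weakly to a point of $\Gamma$ for all spaces and data satisfying conditions 1–3, and for all $x_1$, if and only if*
$$\int_1^\infty\frac{t\,dt}{\zeta(t)}=\infty .$$

*Proof* If the integral diverges, apply Theorem 3.1(I) with $\omega_n=\nu_n+2^{-n}$.

If it converges, choose integers $1=n_0<n_1<\cdots$ with nondecreasing gaps such that $\Omega(2^{n_j})\le2^{-j}\Omega(2)$. For $n_j\le n<n_{j+1}$, put $\omega_n=2^{-j}/(n_{j+1}-n_j)$. This is a nonincreasing rate, and for the same $n$ we have $\tau_n\ge2^{-j}\ge\Omega(2^n)/\Omega(2)$. So (2.2) fails for $\Lambda=2$, and Theorem 3.1(II) applies. ∎

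The mapping in Theorem 3.1(II) acts in infinite dimensions, depends on the step sizes, and has no prescribed Lipschitz constant. Under a stronger, termwise hypothesis, there is a counterexample free of these three features.

**Theorem 3.3** *Let $L>1$ and $0<a\le\frac12$. Let $\zeta$ be a gauge and $\{\omega_n\}$ a nonincreasing rate such that*
$$\inf_n\ \omega_n\,\frac{\zeta(\Lambda^n)}{\Lambda^{2n}}>0\qquad\text{for some }\Lambda\in\big(1,L^{a^2/12}\big].\tag{3.6}$$
*Take $H_1=H_2=\mathbb R^2$ and $A=I$. Then there are mappings $S,T$ satisfying condition 3 with this $L$, with $\nu_n=O(\omega_n)$, $\mu_n=0$ and $\Gamma=\{0\}$, and a nonempty open set $W$, such that $\|x_n\|\to\infty$ whenever $x_1\in W$ and $\gamma$ and all $\alpha_n$ lie in $[a,1-a]$.*

*Proof* (1) We define the mappings. Put $\lambda=L^{a/4}$ and $\kappa=4\ln^2\lambda$. Let $\Theta(t)=2t/e$ for $0\le t\le e$, and $\Theta(t)=1+\ln^2t$ for $t\ge e$. This is a concave increasing bijection of $[0,\infty)$. Define $f(t)=\Theta^{-1}((\Theta(t)-\kappa)_+)$, so that
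$$f^k(t)=\Theta^{-1}\big((\Theta(t)-k\kappa)_+\big).$$
The function $s\mapsto\Theta^{-1}(s_+)$ is convex and nondecreasing. Hence each $f^k$ is nondecreasing and $1$-Lipschitzian. Also $f(t)<t$ for $t>0$.

Choose unit vectors $v_1,v_2$ with $\langle v_1,v_2\rangle=1/L$, and set
$$Sx=f\big(L|\langle x,v_2\rangle|\big)v_1,\qquad Tx=f\big(L|\langle x,v_1\rangle|\big)v_2 .$$
The powers $S^k,T^k$ are given by the same formulas with $f^k$ in place of $f$. So both mappings are uniformly $L$-Lipschitzian, and $0$ is the only fixed point of each. Being continuous on $\mathbb R^2$, they are demi-closed at origin.

(2) We verify (1.2). Suppose that $\|S^kx\|$ or $\|T^kx\|$ exceeds $t=\|x\|$. Then $f^k(Lt)>t$, so
$$k\kappa<\Theta(Lt)-\Theta(t).$$
If $t\ge eL$, the right side is at most $3\ln L\ln t$, which gives $t>L^{ka^2/12}\ge\Lambda^k$. Choose $j\ge k$ with $\Lambda^j\le t<\Lambda^{j+1}$. If $c_0$ is the infimum in (3.6), then
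$$\omega_k\zeta(t)\ge\omega_j\zeta(\Lambda^j)\ge c_0\Lambda^{-2}t^2 .$$
If $t<eL$, then $k<\Theta(eL^2)/\kappa$ and $t>\Theta^{-1}(\kappa)/L$, so $\omega_k\zeta(t)$ is bounded below by a positive constant. In both cases $L^2t^2\le K_2\omega_k\zeta(t)$, with $K_2$ independent of $k$ and $x$. This proves (1.2) with $\nu_k=K_2\omega_k$ and $\mu_k=0$.

(3) We prove divergence. Put $m_n=e\lambda^{2n}$. For $t\ge m_n$, we have $\Theta(\lambda t)-\Theta(t)\ge2\ln\lambda\ln t\ge n\kappa$. Hence
$$f^n(\lambda t)\ge t\qquad(t\ge m_n).\tag{3.7}$$
Moreover, $1-s+sL\ge L^s\ge\lambda^4$ for $s\in[a,1]$.

Suppose that $\langle x_n,v_i\rangle\ge m_n$ for $i=1,2$. By (3.7), $T^nx_n=tv_2$ with $t\ge Lm_n/\lambda$. Therefore
$$\langle u_n,v_1\rangle\ge m_n/\lambda,\qquad\langle u_n,v_2\rangle\ge(1-\gamma+\gamma L)m_n/\lambda\ge\lambda^3m_n .$$
By (3.7) again, $S^nu_n=t'v_1$ with $t'\ge L\lambda^2m_n$. Therefore
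$$\langle x_{n+1},v_2\rangle\ge\lambda^2m_n,\qquad\langle x_{n+1},v_1\rangle\ge(1-\alpha_n+\alpha_nL)m_n/\lambda\ge\lambda^3m_n .$$
Both numbers are at least $m_{n+1}$. By induction, the set $W=\{x:\langle x,v_i\rangle>m_1,\ i=1,2\}$ has the required property. ∎

**Example 3.4** In each case below, conditions 1–3 and $\nu_n=O(\omega_n)$ are understood.

(a) Let $\omega_n=n^{-\sigma}$ with $\sigma>1$, and $\zeta(t)=t^2\ln^\beta(e+t)$ with $\beta\ge0$. Then $\tau_n$ has order $n^{1-\sigma}$. The integral $\Omega(\Lambda^n)$ is infinite for $\beta\le1$ and has order $n^{1-\beta}$ for $\beta>1$. So the pair is admissible exactly when $\beta<\sigma$. If $\beta\ge\sigma$, Theorem 3.3 gives divergence in the plane for every $L>1$.

(b) Let $\zeta(t)=t^{2+\beta}$ with $\beta>0$. Then $\Omega(\Lambda^n)=\Lambda^{-\beta n}/\beta$, and the pair is admissible exactly when $\liminf\tau_n^{1/n}=0$. For a geometric rate $\omega_n=q^n$, $0<q<1$, the outcome therefore depends on $L$. Theorem 3.1(I) gives convergence if $qL^{2\beta}<1$, while Theorem 3.3 gives a divergent example if $qL^{a^2\beta/12}\ge1$.

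(c) No nonincreasing rate, however fast, is admissible with every gauge. Take $\zeta$ piecewise linear with $\zeta(2^n)=4^n/\omega_n$. Then $\Omega(2^n)\le\frac32\tau_n$.

We end with what remains true for an arbitrary gauge. The restart rule below is the expanding truncation device of Chen and Zhu [13] from stochastic approximation. It needs no knowledge of $\zeta$, $\nu_n$, $\mu_n$ or $L$.

**Theorem 3.5** *Assume conditions 1–3, with any gauge $\zeta$.*

*(I) The set $U$ of starting points for which (1.3) converges weakly to a point of $\Gamma$ is open and contains $\Gamma$. If $x_1\notin U$, then $\|x_n\|\to\infty$.*

*(II) If $S$ and $T$ satisfy the two-point inequality (2.1), then $U=H_1$.*

*(III) Take any $x_1$ and put $j_1=1$. Given $(x_n,j_n)$, compute $u_n$ as in (1.3), let $y_n=(1-\alpha_n)u_n+\alpha_nS^nu_n$, and set*
$$(x_{n+1},j_{n+1})=\begin{cases}(y_n,\ j_n)&\text{if }\|y_n-x_1\|\le j_n,\\ (x_1,\ j_n+1)&\text{otherwise.}\end{cases}$$
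*Then the second case occurs only finitely often, and $\{x_n\}$ converges weakly to a point of $\Gamma$. It converges strongly if $S$ is semi-compact.*

*Proof* Fix $p\in\Gamma$. We use steps (2) and (3) of the proof of Theorem 3.1(I).

(I) Points of $\Gamma$ generate constant sequences, so $\Gamma\subset U$. Suppose that $\|x_n\|$ does not tend to infinity. There is $R>0$ for which the first inequality in (3.3) is strict for infinitely many $m$. For a sufficiently large such $m$, the second holds with $R'=R+1$. Since $x_m$ depends continuously on $x_1$, (3.3) holds for all starting points near $x_1$, and these points lie in $U$. As weakly convergent sequences are bounded, this proves both remaining assertions.

(II) By Proposition 2.2, condition 3 holds with the gauge $t^2$ and summable error sequences. Apply Theorem 3.2.

(III) Choose $R>0$ with $\ell^2\|x_1-p\|^2+K_0\sum_k\mu_k\le R^2$, and put $R'=R+1$. Suppose that there are infinitely many restarts. Then there is an index $m$ such that $x_m=x_1$, $j_m\ge2R+1$ and (3.3) holds. The sequence generated by (1.3) from this index stays within $R+1$ of $p$, hence within $2R+1$ of $x_1$. So no further restart occurs, a contradiction.

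Thus $\{j_n\}$ is bounded. Consequently $\{x_n\}$ is bounded and eventually obeys (1.3), and step (3) applies. ∎

**Remark 3.6** Condition (1.4) implies $\Omega\equiv\infty$, so Theorem 3.1(I) contains [4, Theorem 3.1]. By Example 3.4, it also covers gauges for which even the Osgood integral converges. Theorem 3.1(II) shows that, for nonincreasing rates taken up to a constant factor, no weaker condition on the gauge is sufficient for the whole class. For a fixed $L$, or in a fixed finite dimension, Theorems 3.1(I) and 3.3 give conditions for convergence and for divergence, but we do not claim an exact threshold.
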